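# The Exact Competitive Ratio of Revenue-Driven Online Task Offloading with Similar Revenue Ratios and a Wide, Bounded Demand Range

Claude

*Autonomous unpublished manuscript*

**Abstract**—In revenue-driven online task offloading (ROTO), indivisible tasks arrive one at a time and are assigned to edge nodes with limited capacity and at most $d$ process slots. Ma *et al.* stated a ratio of $2(1+\xi)\ln(d+1)$ for this problem. We study their integer program, in which resources are not released. We assume that revenue per unit demand lies in $[1,1+\xi]$ and that a task needs at least a $1/d$ fraction of every node it can reach. For $\xi\le 1/3$ and all sufficiently large $d$, we determine the optimal randomized competitive ratio exactly. It is the root $c$ of $c(1+\ln(1-1/c))=\ln((1+\xi)d)$, which equals $\ln((1+\xi)d)+1+o(1)$. For every $\xi\ge0$ and $d\ge4$, we obtain the ratios $3+\ln(d/4)+7\xi$ and $(1+\xi)(3+\ln(d/4))$. The latter is always below $2(1+\xi)\ln(d+1)$ and comes with an exponential tail bound. Our algorithms satisfy all constraints on every run.

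## 1 INTRODUCTION

A provider of mobile edge computing sells the resources of small servers to nearby users. Requests must be answered as they arrive, and a wrong answer can be costly in two ways. A small task may take the last process slot of an almost idle node. It may also use just enough capacity to exclude a much larger task.

Ma *et al.* [1] captured both effects in the revenue-driven online task offloading (ROTO) problem. Their main theorem states that a fractional algorithm followed by rounding attains the ratio $2(1+\xi)\ln(d+1)$ with high probability. Here $d$ is the largest number of slots of a node, and $\xi$ is a small constant bounding the variation of revenue per unit demand. They give no lower bound on the competitive ratio.

In this paper, we ask for the best possible ratio. We keep the integer program of [1], in which resources are not released. We assume that revenue per unit demand lies in $[1,1+\xi]$ and that each task needs at least $1/d$ of each node it can reach. These assumptions are stronger than the ones printed in [1], under which no bounded ratio is possible (Section 3.3).

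If every node has one slot, ROTO is a weighted matching problem, and Ma and Simchi-Levi [2] solved it with random reserve prices. That analysis needs the fact that adding a node never hurts a task. Shared capacity destroys this property: moving a small task away from a node can admit a large task, which then blocks several others.

We overcome this by giving each node one of two roles at random. In the first role, the node is cut into independent slots with reserve prices, and these collect a small initial part of each task's revenue. In the second role, it runs a new packing rule, *lane allocation*, which collects the remainder. Nodes in the second role choose first and so take tasks from other nodes. For large $d$, however, that role is needed only with probability $O(1/\ln d)$. We show that a second slot saves more than this interference costs.

Let $c^*(\Lambda)$ be the root $c>1$ of $c(1+\ln(1-1/c))=\ln\Lambda$. Under the assumptions above, our contributions are the following.

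- For $\xi\le1/3$ and $d\ge d_0$, where $d_0$ is a large absolute constant, the optimal competitive ratio is exactly $c^*((1+\xi)d)$ (Theorems 1 and 3). In this range, nodes with both capacity and slot constraints are no harder than single-slot nodes.
- For all $\xi\ge0$ and $d\ge4$, we attain the ratio $3+\ln(d/4)+7\xi$ (Theorem 2). It exceeds the optimum by less than $0.62+7\xi$.
- For all $\xi\ge0$ and $d\ge4$, we attain $(1+\xi)(3+\ln(d/4))<2(1+\xi)\ln(d+1)$, with a tail bound of the kind stated in [1] (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the lower bound. Section 4 presents and analyzes the algorithms, and Section 5 concludes. The paper is theoretical and reports no experiments.

## 2 RELATED WORK

We group the closest results by the constraint they treat. All ratios are written as numbers at least one.

With slots alone, the problem descends from online bipartite matching [3] and online booking [4]. For matching with values in $[1,\Lambda]$, Multi-price Ranking attains the optimal ratio $c^*(\Lambda)$ [2]. This constant, its lower bound and the idea of our reserve prices come from that work. We reprove the two facts we need (Theorem 1 and Lemma 4), following [3], [5], [6], and do not claim them as new. Concentration for Ranking was studied by Mihail and Tröbst [7].

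With capacity alone, the problem is online knapsack with value equal to size. Han *et al.* [8] obtained the optimal randomized ratio 2 for one knapsack. Bienkowski *et al.* [9] treated many identical knapsacks. Ma, Simchi-Levi and Zhao [10] obtained ratio 4 with knapsack-dependent sizes, and Yang *et al.* [11] gave deterministic bounds in terms of the largest size. None of these models limits the number of items in a knapsack. Conversely, work on online job assignment [12], [13] allows departures, but each job takes one unit of capacity, and the sharp bounds there need large capacities.

Awerbuch *et al.* [14] showed that passing rejected requests from one resource to the next adds at most one to the ratio. For $\xi=0$, one can combine this with a random choice between the methods of [4] and [8] to get $\ln d+O(1)$ for ROTO. That combination pays separately for the slots, the capacity and the presence of several nodes, so it does not reach the optimum. Our contribution is to remove these losses.

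We use the passing argument of [14] for one of the two roles. Lane allocation borrows from El-Yaniv *et al.* [15] the principle of accepting just enough to keep up with the optimum. Its closing step resembles the second bin of [8].

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Computation Task Model

Tasks $1,\dots,n$ arrive in order. Task $i$ reveals a demand $b_i>0$, a set $C(i)$ of reachable nodes, and a revenue ratio $\alpha_{ij}$ for each $e_j\in C(i)$. Its *value* at $e_j$ is $v_{ij}=\alpha_{ij}b_i$. The task must immediately and irrevocably be rejected or assigned whole to one node of $C(i)$. We write $\theta=1+\xi$ and assume, after scaling, that

$$1\le\alpha_{ij}\le\theta\qquad\text{for all } e_j\in C(i).\tag{A1}$$

The experiments in [1] use ratios in $[0.5,0.6]$, which corresponds to $\xi=0.2$.

### 3.2 Edge Node Execution Model

There are $m$ nodes. Node $e_j$ has capacity $B_j$ and $V_j\le d$ slots. A set $S$ of tasks that can reach $e_j$ is *feasible* for it if $|S|\le V_j$ and $\sum_{i\in S}b_i\le B_j$. As in constraints (1) and (5) of [1], these limits apply to all tasks assigned during the horizon. We assume that

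$$b_i\ge B_j/d\qquad\text{for all } e_j\in C(i).\tag{A2}$$

Inequality (28) of [1] likewise relies on a used node carrying at least $1/d$ of its capacity. Our algorithms delete from $C(i)$ every node with $B_j<b_i$. Thus $B_j/d\le v_{ij}\le\theta B_j$.

### 3.3 Problem Formulation

**Problem 1 (ROTO).** *Given $d$, $\xi$ and the nodes, assign the tasks online so that each node receives a feasible set and the total value $Z$ is maximized.*

Let OPT be the offline optimum. An algorithm is *$c$-competitive* if $E[Z]\ge\mathrm{OPT}/c$ on every input fixed in advance. For $\gamma>1$, define

$$\ell(\gamma)=\gamma\left(1+\ln(1-1/\gamma)\right).$$

Differentiation and the series for the logarithm give

$$\ell'(\gamma)\ge1,\qquad \gamma-1-\frac1{2(\gamma-1)}\le\ell(\gamma)<\gamma-1.\tag{1}$$

Hence $c^*(\Lambda)=\ell^{-1}(\ln\Lambda)$ is well defined, and for $\Lambda>1$,

$$1+\ln\Lambda<c^*(\Lambda)\le1+\ln\Lambda+\frac1{2\ln\Lambda}.$$

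The following is the lower bound of [2], transferred to ROTO.

**Theorem 1.** *Let $d\ge2$ and $\xi\ge0$. Under (A1) and (A2), no randomized algorithm has ratio below $c^*(\theta d)$, even if all capacities are equal.*

**Proof.** Put $\Lambda=\theta d$, $c=c^*(\Lambda)$ and $\lambda=1-1/c$. Take $n$ single-slot nodes of capacity $d$ and a uniformly random ordering $\pi$ of them. Task $i$ can reach $\pi(i),\dots,\pi(n)$. With $s_i=(n-i+1)/n$, its value at each of these nodes is

$$v_i=\min\{\Lambda,\max\{1,\lambda/s_i\}\}.$$

This value is realized by $b_i=\min\{v_i,d\}$ and $\alpha_{ij}=v_i/b_i$. Assigning task $i$ to $\pi(i)$ serves all tasks, so $\mathrm{OPT}/n\to1+\lambda\ln\Lambda$ as $n\to\infty$.

Let $x_i$ be the probability that the algorithm serves task $i$. Given all it knows at that time, $\pi(n)$ is uniform among the $ns_i$ reachable nodes. That node serves at most one task, so $\sum_i x_i/s_i\le n$. Therefore

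$$\frac{E[Z]}n\le\lambda+\frac1n\sum_i\left(v_i-\frac{\lambda}{s_i}\right)^+\longrightarrow\lambda+\int_\lambda^1\left(1-\frac\lambda s\right)ds=1+\lambda\ln\lambda .$$

Since $\ln\Lambda=c(1+\ln\lambda)$ and $\lambda c=c-1$, we have $1+\lambda\ln\Lambda=c(1+\lambda\ln\lambda)$. This proves the bound.

To make $\max_jV_j=d$, add one node with capacity $d$ and $d$ slots that every task can reach. It earns at most $\theta d$, so neither limit changes. □

**Remark.** In place of (A1), [1] bounds only the variation of $\alpha_{ij}$ within each task. In place of (A2), it assumes $b_i\ge\min_{e_j\in C(i)}B_j/V_j$, which implies (A2) when capacities are equal. Either replacement allows the construction above with arbitrarily large $\Lambda$, while $d$ stays fixed and $\xi=0$:

- For the first, make all demands and capacities 1 and put $\alpha_{ij}=v_i$.
- For the second, give the single-slot nodes capacity $\Lambda$ and put $b_i=v_i$.

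So any guarantee in terms of $d$ and $\xi$, including that of [1], needs assumptions such as ours.

## 4 ALGORITHMIC DESIGN

We first describe randomized algorithms for one node by deterministic plans (Section 4.1). We then construct and analyze such plans (Sections 4.2 and 4.3), and combine them with reserve prices (Section 4.4).

In Sections 4.1–4.3 we fix a node with $V\ge2$ slots, scale its capacity to 1, and omit the index $j$. Thus $v_i\ge b_i\ge1/d$. We write $v(S)=\sum_{i\in S}v_i$, and similarly for other quantities. Every feasible set has $v(S)\le\theta$.

### 4.1 Reducing One Node to a Plan

**Definition 1 (Plan).** *A plan of length $M$ is a deterministic online rule that gives each presented task $i$ a finite union of intervals $I_i\subseteq[0,M)$. For every seed $\omega\in[0,M)$, the set $\{i:\omega\in I_i\}$ must be feasible. The gain of the plan is $\sum_iv_i|I_i|$.*

A node executes a plan by drawing $\omega$ uniformly and accepting task $i$ when $\omega\in I_i$. Its expected revenue is the gain divided by $M$.

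A plan of length $M$ is also a plan of any greater length. Stretching a plan multiplies its length and gain by the same factor. Placing two plans side by side adds their lengths and their gains.

### 4.2 The Online Algorithm for One Node

#### 4.2.1 The Lane Allocation Algorithm

The algorithm has a parameter $\kappa\in[0,1/2]$ and keeps $V$ *lanes*. Lane $k$ has a *label* $a_k$ and an *end* $t_k$. The labels record the $V$ largest values seen, with a floor of $\kappa/V$. When a label rises, its lane is extended just enough to gain the increase. The first task that would push the sum of the labels above 1 receives unused seeds and closes the plan.

**Algorithm 1.** Lane Allocation, LA($\kappa$)

1. Initialize $a_k\leftarrow\kappa/V$ and $t_k\leftarrow0$ for $k=1,\dots,V$.
2. When task $i$ is presented, let $k$ be the first lane with smallest label, and let $U=\sum_l a_l$.
   - If the plan is closed or $v_i\le a_k$, set $I_i=\emptyset$.
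   - Otherwise, if $U-a_k+v_i\le1$, set $I_i=[t_k,\ t_k+1-a_k/v_i)$. Move $t_k$ to the right end of $I_i$ and set $a_k\leftarrow v_i$.
   - Otherwise, set $I_i=[t,\ t+(1-U)/v_i)$ with $t=\max_l t_l$, and close the plan.

#### 4.2.2 Example

Let $V=2$ and $\kappa=\xi=0$, and present demands $1/4,\,1/4,\,1/2,\,3/5$. The first two tasks both receive $[0,1)$, in different lanes. The third receives $[1,3/2)$. The fourth closes the plan and receives $[3/2,23/12)$. Each task contributes $1/4$, so the gain is 1 and all seeds used are below 2.

### 4.3 Analysis of Lane Allocation

#### 4.3.1 Feasibility and Gain

**Lemma 1.** *Under LA($\kappa$), the tasks that share a seed form a feasible set. For every set $S$ of at most $V$ presented tasks, the gain is at least*

$$\min\Big\{1-\kappa,\ \sum_{i\in S}(v_i-\kappa/V)^+\Big\}.$$

**Proof.** Labels only increase, and their sum $U$ never exceeds 1. A closing task shares its seeds with no other task. Any other seed belongs to at most one task per lane. The demand of that task is at most its value, and hence at most the final label of its lane. This proves feasibility.

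Extending a lane gains $v_i-a_k$, so the gain before closing is $U-\kappa$. Closing raises it to $1-\kappa$. If the plan never closes, the labels are the $V$ largest numbers among the presented values and $V$ copies of $\kappa/V$. In that case $U-\kappa\ge\sum_{i\in S}(v_i-\kappa/V)^+$. □

#### 4.3.2 Bounded Length

Define
$$N_V=\min\left\{2+\ln2,\ 1+\tfrac12\ln(V/2)\right\}<3.$$

**Lemma 2.** *For $\kappa>0$, LA($\kappa$) is a plan of length $\ln\frac1{2\kappa}+N_V$. LA(0) is a plan of length $\max\{2,\ 1+\ln\frac d{2V}+N_V\}$.*

**Proof.** Let $a$ and $\bar a$ be the smallest and largest final labels, and let $U$ be the final sum. Then $a\le1/V$.

If $a=0$, then $\kappa=0$ and each lane was extended at most once. All lane ends are at most 1, and a closing interval has length below 1. The total is at most 2. From now on assume $a>0$.

*Lane ends.* For $x>0$, put $\phi(x)=\ln(Vx/\kappa)$ if $\kappa>0$, and $\phi(x)=1+\ln(dx)$ if $\kappa=0$. Raising a label from $x>0$ to $v$ extends its lane by $1-x/v\le\ln(v/x)$. Raising it from 0 extends the lane by $1\le\phi(v)$. Hence $t_k\le\phi(a_k)$ whenever $a_k>0$.

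We claim that at the end every lane satisfies

$$t_k\le\phi(a)+1-a/\bar a.\tag{2}$$

Suppose that the last extension of lane $k$ started from a label $x>0$. That label was the smallest at the time, so $x\le a$. The function $\phi(x)-x/a_k$ increases on $(0,a_k]$. Therefore

$$t_k\le\phi(x)+1-x/a_k\le\phi(a)+1-a/a_k,$$

which gives (2). If the last extension started from 0, then $t_k=1\le\phi(a)$, because $a\ge1/d$. If the lane was never extended, then $t_k=0\le\phi(a)$. This proves (2).

*Closing interval.* A closing task has value above $1-U+a$. Its interval therefore has length at most $1-a/(1-U+a)$. This quantity is nonnegative, so we may add it even if the plan never closes.

Since $U\ge\bar a+(V-1)a$, the numbers $\bar a$ and $1-U+a$ sum to at most $1-(V-2)a$. Using $1/x+1/y\ge4/(x+y)$, all seeds used lie below

$$\phi(a)+2-Q,\qquad\text{where } Q=\frac{4a}{1-(V-2)a}.$$

As $\phi(a)=\phi(\frac1{2V})+\ln(2Va)$, it remains to prove

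$$\ln(2Va)+2-Q\le N_V.\tag{3}$$

*Proof of (3).* The left side is at most $2+\ln2$, because $a\le1/V$. For the other bound, put $w=\sqrt{V/2}\ge1$ and $y=4wa$. We must show $Q\ge1+\ln y$, where

$$Q=\frac y{w-y(w^2-1)/2}$$

and the denominator is positive.

If $y\ge1$, the denominator is at most $w-(w^2-1)/2\le1$. Thus $Q\ge y\ge1+\ln y$.

If $y<1$, maximizing over $w$ bounds the denominator by $(y+1/y)/2$. Thus
$$Q\ge\frac{2y^2}{1+y^2}=1+\tanh(\ln y)\ge1+\ln y,$$
since $\tanh x\ge x$ for $x\le0$. □

#### 4.3.3 Splitting the Revenue

We write each value as $v_i=g_i+h_i$, where

$$g_i=\begin{cases}\min\{v_i,\kappa/V\}&\text{if } b_i\le1/V,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Reserve prices will account for $g$, and a plan for $h$. Let $P(\kappa)$ consist of LA($\kappa$) stretched by $1/(1-\kappa)$, placed beside LA($1/2$) stretched by $2\xi$.

**Lemma 3.** *The gain of $P(\kappa)$ is at least $h(S)$ for every feasible set $S$ of presented tasks. Its length can be taken to be*

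$$M=2+\ln(d/4)+6\xi\qquad\text{if }\kappa=0\text{ and }d\ge4,\tag{5}$$

$$M=\frac{\ln\frac1{2\kappa}+N_V}{1-\kappa}+2\xi N_V\qquad\text{if }\kappa>0.\tag{6}$$

**Proof.** If $b_i\le1/V$, then $h_i=(v_i-\kappa/V)^+$. Otherwise $h_i=v_i>1/V$, so $v_i-\kappa/V\ge(1-\kappa)h_i$. By Lemma 1, the first part of the plan gains at least $\min\{1,h(S)\}$.

If $h(S)>1$, then $v(S)>1$, and so $\sum_{i\in S}(v_i-\frac1{2V})^+>1/2$. By Lemma 1, the second part then gains at least $\xi$. The total is at least $\theta\ge v(S)\ge h(S)$.

The lengths follow from Lemma 2. For (5), use $1+\ln\frac d{2V}+N_V\le2+\ln(d/4)$ and $N_V<3$. □

### 4.4 The Online Algorithm for ROTO

#### 4.4.1 The Lane-and-Price Algorithm

We return to the original units. At a node with $V_j\ge2$, (4) becomes $g_{ij}=\min\{v_{ij},\kappa B_j/V_j\}$ if $b_i\le B_j/V_j$, and $g_{ij}=0$ otherwise. We write $M_j$ for the length of its plan $P(\kappa)$. At a node with $V_j=1$, put $g_{ij}=v_{ij}$. In both cases $h_{ij}=v_{ij}-g_{ij}$.

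For $\gamma\ge2$ we have $\ell(\gamma)>0$. Define

$$f_\gamma(p)=\begin{cases}1/p,&1-1/\gamma\le p\le1,\\ 1/(\gamma p),&1<p\le e^{\ell(\gamma)}.\end{cases}$$

This is a probability density, since $-\ln(1-1/\gamma)+\ell(\gamma)/\gamma=1$.

The algorithm takes a target ratio $c$, the parameter $\kappa$, and probabilities $q_j$, with $q_j=0$ when $V_j=1$. Put $\gamma_j=c(1-q_j)$.

**Algorithm 2.** Lane-and-Price (LAP)

1. Each node $e_j$ independently chooses its role.
   - With probability $q_j$, it is a *plan node* and draws a uniform seed for $P(\kappa)$.
   - Otherwise it is a *price node*. Each of its $V_j$ slots may serve one task of demand at most $B_j/V_j$. Each slot independently draws $p$ from $f_{\gamma_j}$ and sets the reserve price $pB_j/d$.
2. When task $i$ arrives, present it to the plan nodes in $C(i)$ in index order. Stop at the first one that accepts it.
3. If none accepts, consider the free slots of price nodes in $C(i)$ that may serve task $i$. Choose one with the largest *surplus*, defined as $v_{ij}$ minus the reserve price. Break ties in a fixed order. Reject the task if no such slot has positive surplus.

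Every node receives a feasible set on every run. With heaps for labels and prices, each task takes $O(m\log d)$ arithmetic operations. Reserve prices only guide decisions, and a served task always earns its full value.

#### 4.4.2 Analysis

We begin with Step 3 alone. Fix the price nodes and the sequence of tasks that reach this step. Let $z_i$ be the surplus of task $i$, or 0 if it is rejected. Let $r_k$ be the reserve price of slot $k$ if it is used, and 0 otherwise. The revenue of Step 3 is $\sum_iz_i+\sum_kr_k$.

**Lemma 4 (after [2], [5]).**

*(a) For fixed prices, every slot that is free at a given time in the run without slot $k$ is also free at that time in the run with $k$.*

*(b) If slot $k$ of node $e_j$ may serve task $i$, then*
$$E[r_k+z_i]\ge\frac1{\gamma_j}\min\left\{v_{ij},\ \frac{B_j}d\,e^{\ell(\gamma_j)}\right\}.$$

**Proof.** For (a), use induction on the tasks. If the run with $k$ chooses a slot that is free in both runs, then the run without $k$ chooses it too. So the inclusion is preserved.

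For (b), scale so that $B_j/d=1$, and write $v=v_{ij}\ge1$ and $\gamma=\gamma_j$. Fix all prices except the price $p$ of slot $k$. Let $z$ be the surplus of task $i$ in the run without $k$. By (a), $z_i\ge z$ for every $p$.

If $p<v-z$, then slot $k$ is used. Otherwise the two runs would coincide, and task $i$ would have passed over a better slot. Hence, averaging over $p$,

$$E[r_k+z_i]\ge z+G(v-z),\qquad\text{where } G(x)=E\left[p\,\mathbf 1\{p<x\}\right].$$

The function $G$ is 1-Lipschitz, because $pf_\gamma(p)\le1$. So the right side is at least $G(v)=\min\{v,e^{\ell(\gamma)}\}/\gamma$. □

The next lemma combines the two roles. Only the revenue of plan nodes is charged for the interference between them.

**Lemma 5.** *Suppose that $\tau\ge1$ and $A=c-\tau\theta>0$ satisfy the following conditions.*

*(C1) $Aq_j\ge M_j$ for every node with $V_j\ge2$.*

*(C2) For every node, either $q_j=1$ and all $g_{ij}$ vanish, or $\gamma_j\ge\max\{2,c/\tau\}$ and $g_{ij}\le(B_j/d)e^{\ell(\gamma_j)}$ for all $i$.*

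*Then LAP is $c$-competitive.*

**Proof.** Let $S_1,\dots,S_m$ be an optimal assignment. On subsets of $S_j$, the quantities $v,g,h$ are evaluated at $e_j$.

Let $\mathcal F_j$ record the roles and seeds of $e_1,\dots,e_j$. Let $T_j$ be the set of tasks that these nodes accept in Step 2, and put $T=T_m$. Step 2 ignores the prices and visits nodes in a fixed order, so $\mathcal F_j$ determines $T_j$.

Let $X_j$ be the revenue of $e_j$ in Step 2, and put $Z_1=\sum_jX_j$. Let $Z_2$ be the revenue of Step 3, and put $\mu=E[Z_2\mid\mathcal F_m]$. Define $Y_j=g(S_j)/\gamma_j$ if $e_j$ is a price node, and $Y_j=0$ otherwise.

*Plan nodes.* Given $\mathcal F_{j-1}$, the sequence that $e_j$ would see as a plan node is fixed, and it contains $S_j\setminus T_{j-1}$. Lemma 3 and (C1) give
$$A\,E[X_j\mid\mathcal F_{j-1}]\ge h(S_j\setminus T_{j-1}).$$
This also holds for $V_j=1$, where $h=0$. Moreover, $c\,E[Y_j\mid\mathcal F_{j-1}]=g(S_j)$. Put

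$$W_j=AX_j+cY_j,\qquad \nu_j=v(S_j)-h(S_j\cap T_{j-1}).$$

Then $\nu_j$ is determined by $\mathcal F_{j-1}$, and

$$E[W_j\mid\mathcal F_{j-1}]\ge\nu_j,\qquad0\le\nu_j\le v(S_j).\tag{7}$$

*Price nodes.* Given $\mathcal F_m$, the input to Step 3 is fixed. At each price node $e_j$, pair the tasks of $S_j\setminus T$ having $g_{ij}>0$ with distinct slots. This is possible because there are at most $V_j$ such tasks and each fits a slot. Summing Lemma 4(b) over all pairs and using (C2), we get

$$c\mu\ge c\sum_jY_j-\tau\sum_jg(S_j\cap T).\tag{8}$$

*Interference.* By (A1), a task of $T$ earns at least $1/\theta$ of its value at any node. Thus

$$cZ_1=AZ_1+\tau\theta Z_1\ge A\sum_jX_j+\tau\sum_jv(S_j\cap T).\tag{9}$$

Adding (8) and (9) yields

$$c(Z_1+\mu)\ge\sum_jW_j+\tau\sum_jh(S_j\cap T)\ge\mathrm{OPT}+\sum_j(W_j-\nu_j).\tag{10}$$

By (7), the last sum has nonnegative expectation. Hence $c\,E[Z]\ge\mathrm{OPT}$. □

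**Theorem 2.** *Under (A1) and (A2), for every $\xi\ge0$ and $d\ge4$, LAP with suitable parameters is $(3+\ln(d/4)+7\xi)$-competitive.*

**Proof.** Take $c=3+\ln(d/4)+7\xi$, $\kappa=0$ and $\tau=1$. At nodes with $V_j\ge2$, take $q_j=1$. There $g_{ij}=0$, and $A=c-\theta=M_j$ by (5).

At single-slot nodes, $\gamma_j=c\ge3$ and $g_{ij}\le\theta B_j$. By (1),
$$\ell(c)\ge c-\tfrac54\ge\ln d+7\xi\ge\ln(\theta d).$$
Both conditions of Lemma 5 hold. □

Since $c^*(\theta d)>1+\ln d$, this ratio exceeds the optimum by less than $2-\ln4+7\xi<0.62+7\xi$. Our main theorem closes the gap for small $\xi$ and large $d$.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Under (A1) and (A2), for all $0\le\xi\le1/3$ and $d\ge d_0$, LAP with suitable parameters is $c^*((1+\xi)d)$-competitive. No randomized online algorithm has a smaller ratio.*

**Proof.** The lower bound is Theorem 1.

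Put $\zeta=\ln(16/3)-5/3>0$. The function $\ln(4+4\xi)-1-2\xi$ decreases in $\xi$, so $1+2\xi\le\ln(4\theta)-\zeta$. As $1+2\xi\le2$, every $V\ge2$ satisfies

$$(1+2\xi)N_V\le1+2\xi+\ln(V/2)\le\ln(2\theta V)-\zeta.$$

Fix an absolute constant $\kappa\in(0,1/2)$ so small that
$$\frac\kappa{1-\kappa}\left(\ln\frac1{2\kappa}+3\right)\le\frac\zeta2.$$
By (6), every node with $V_j\ge2$ has

$$M_j\le\ln\frac1{2\kappa}+(1+2\xi)N_{V_j}+\frac\zeta2\le\ln\frac{\theta V_j}\kappa-\frac\zeta2.\tag{11}$$

Since $N_{V_j}<3$, the first inequality also bounds $M_j$ by an absolute constant.

Take $c=c^*(\theta d)$ and $\tau=2$. For $V_j\ge2$, take $q_j=M_j/(c-2\theta)$. Because $c>\ln d$, this is a probability for large $d$, and (C1) holds with equality. Furthermore,

$$\gamma_j=c-\frac{cM_j}{c-2\theta}=c-M_j-O(1/c).$$

Here and below the implied constants are absolute. In particular, $\gamma_j\ge\max\{2,c/2\}$ for large $d$. By (1), (11) and $\ell(c)=\ln(\theta d)$,

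$$\ell(\gamma_j)=\ell(c)-M_j-O(1/c)\ge\ln\frac{\kappa d}{V_j}+\frac\zeta2-O(1/c).$$

Once $d$ exceeds an absolute constant, the right side is at least $\ln(\kappa d/V_j)$. Then
$$(B_j/d)e^{\ell(\gamma_j)}\ge\kappa B_j/V_j\ge g_{ij},$$
so (C2) holds at these nodes.

At single-slot nodes, $\gamma_j=c$ and $(B_j/d)e^{\ell(c)}=\theta B_j\ge g_{ij}$. Lemma 5 completes the proof. □

#### 4.4.3 A High-Probability Guarantee

We use the following inequality, which is [16, Theorem 6.9] applied to $-F$. Let $F$ be a function of independent variables, and let $F_k$ be its infimum over the $k$th variable. Suppose that always $F-F_k\le1$ for all $k$ and $\sum_k(F-F_k)^2\le n$. Then, for $t>0$,

$$\Pr(F<E[F]-t)\le\exp\left(-\frac{t^2}{2n+2t/3}\right).\tag{12}$$

**Theorem 4.** *Assume (A1) and (A2), with any $\xi\ge0$. Let $c=3+\ln(d/4)$ with $d\ge4$, or $c=c^*(d)$ with $d\ge d_0$. Run LAP as if every $\alpha_{ij}$ were 1, with the parameters for $\xi=0$ from Theorem 2 or 3, respectively. This algorithm is $(1+\xi)c$-competitive. With $R=(1+\xi)\max_jB_j$, every $\delta\in(0,1)$ satisfies*

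$$\Pr\left(Z<(1-\delta)\frac{\mathrm{OPT}}{(1+\xi)c}\right)\le2\exp\left(-\frac{\delta^2\,\mathrm{OPT}^2}{12c^2nR^2}\right).$$

**Proof.** The true revenue is at least the demand served, and the largest demand that can be served is at least $\mathrm{OPT}/\theta$. It therefore suffices to treat $\xi=0$. The expectation bound is then Theorem 2 or 3.

Use the notation of Lemma 5, and put $K=\mathrm{OPT}/(cR)\le n$. We have $0\le W_j\le cR$. For $s>0$, convexity and (7) give

$$E\left[e^{-s(W_j-\nu_j)/(cR)}\,\middle|\,\mathcal F_{j-1}\right]\le\exp\left((s-1+e^{-s})\frac{\nu_j}{cR}\right)\le\exp\left(\frac{s^2v(S_j)}{2cR}\right).$$

Iterating over $j$ and applying Markov's inequality with $s=\delta/2$, we obtain

$$\Pr\Big(\sum_j(W_j-\nu_j)<-\tfrac\delta2\mathrm{OPT}\Big)\le e^{-\delta^2K/8}\le e^{-\delta^2K^2/(12n)}.\tag{13}$$

Now condition on $\mathcal F_m$, so that $Z_2$ is a function of independent prices. By Lemma 4(a), the run with slot $k$ serves every task that the run without $k$ serves, and it uses at most one more slot. Since $\xi=0$, a task's value does not depend on its node. So adding slot $k$, at any price, raises $Z_2$ by an amount in $[0,R]$.

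The increase is zero if $k$ is unused, and at most $n$ slots are used. Hence (12) applies to $F=Z_2/R$. With $t=\delta K/2\le n$, it gives

$$\Pr\left(cZ_2<c\mu-\tfrac\delta2\mathrm{OPT}\right)\le e^{-\delta^2K^2/(12n)}.\tag{14}$$

Outside the events in (13) and (14), inequality (10) gives $cZ\ge(1-\delta)\mathrm{OPT}$. □

As in [1], suppose that OPT grows linearly in $n$ while $d$, $R$ and $\delta$ stay fixed. The failure probability is then $e^{-\Omega(n)}$. For $d\ge4$ we have $e^3d/4<(d+1)^2$, and so

$$(1+\xi)(3+\ln(d/4))<2(1+\xi)\ln(d+1).$$

For example, at $d=12$ the factor multiplying $1+\xi$ falls from about 5.13 to about 4.10. The lower bound at $\xi=0$ is about 3.65.

### 4.5 Discussions

We note two extensions and two limitations.

- *Unequal capacities.* The competitive analysis uses $d$ only through (A2). Suppose that only the demand assumption of [1] holds and that capacities differ by at most a known factor $\rho$. Then Theorems 2–4 give their upper bounds with $\rho d$ in place of $d$.
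- *Many slots at every node.* Suppose that $2\le V\le V_j\le d$ for all $j$. By Lemma 2, $P(0)$ has length $3+\ln(d/V)+6\xi$. Lemma 5 with $q_j=\tau=1$ then gives the ratio $4+\ln(d/V)+7\xi$. This is independent of $d$ when every node has $d$ slots.
- *Range of exactness.* The constant $d_0$ given by our proof is very large, and we have not optimized it. We do not determine the exact ratio for $d<d_0$ or for $\xi>1/3$. For $d\le3$ we claim no improvement on [1].
- *Departing tasks.* The algorithms of [1] free resources when tasks finish, but its integer program does not model this. Our results concern that program. They give no guarantee against an optimum that reuses resources, which is the setting of [12], [13].

## 5 CONCLUSION

We studied ROTO with revenue ratios in $[1,1+\xi]$ and demands of at least $1/d$ of a node's capacity. For $\xi\le1/3$ and sufficiently large $d$, the optimal randomized ratio is exactly $c^*((1+\xi)d)=\ln((1+\xi)d)+1+o(1)$. For every $\xi\ge0$ and $d\ge4$, the same algorithm with other parameters improves on $2(1+\xi)\ln(d+1)$ and satisfies an exponential tail bound. The exact ratio for small $d$ remains open.
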